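\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\begin{center}
{\large\bf Splitting Method for Support Vector Machine with Arbitrary Lower Semi-continuous Loss: Almost Sure Convergence and Linear Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Mo and Ye proved that the splitting method for the kernel support vector machine converges when the loss function is subanalytic, at a rate governed by an unknown exponent. We show that random inputs make subanalyticity unnecessary. For Gaussian and Mat\'ern kernels in dimension at least three, every lower semi-continuous loss and every regularization parameter, the iterates converge to a stationary point for almost every sample and all initial values. For almost every regularization parameter, convergence to a nonzero limit is linear, and this also holds for Gaussian and half-integer Mat\'ern kernels in the plane. The objective is not perturbed. An example with twelve data points shows that the exceptional samples cannot be removed.

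\section{Introduction}
\label{sec:1}

A support vector machine (SVM) minimizes a regularized empirical risk over a reproducing kernel Hilbert space (RKHS); see \cite{SC}. Nonconvex and discontinuous losses are used to limit the influence of outliers. For such losses, Mo and Ye \cite{MY} studied a splitting method based on the alternating direction method of multipliers (ADMM). Let $A$ be the kernel matrix, $\lambda$ the regularization parameter and $\rho$ the penalty parameter. Their Theorem 4.1 gives convergence to a stationary point if $\rho>4\lambda\|A^{-1}\|$ and the loss is lower semi-continuous, subanalytic and not stationary at $0$. The rate depends on a Kurdyka--{\L}ojasiewicz (KL) exponent that is not determined.

The analysis of Themelis and Patrinos \cite{TP} lowers the penalty bound to $\rho>2\lambda\|A^{-1}\|$. However, the global results on convergence of the whole sequence in \cite{LP15,TP}, and the later extension to Banach spaces \cite{MWY}, rely on semi-algebraic or subanalytic structure. Linear rates are known under further conditions, such as piecewise linear-quadratic structure \cite{LP18}. A local theory is developed in \cite{XYL}, and limit points for a 0-1 type kernel SVM are studied in \cite{LYL}. Another line of work makes stationary points nondegenerate by changing the objective, either by a generic linear term \cite{DIL,DL} or by a generic quadratic regularizer \cite{BCL}.

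In this paper, we keep the objective and the algorithm as they are, and we ask only that the loss be lower semi-continuous. For a class of radial kernels, we prove convergence for almost every choice of the inputs, and a linear rate for almost every $\lambda$ (Theorem \ref{thm:main}). This does not follow from Sard's theorem alone, for two reasons.

First, the inputs act only through $A$. The kernel matrices of $N$ points in $\R^d$ form a family of dimension at most $dN$, and it is not clear that moving the points moves $Ac$ in every direction for every relevant coefficient vector $c$. We show that a failure produces a special equilibrium stress on the data points, in the sense of rigidity theory. For $d\geq3$ we exclude such stresses by a rank estimate and an algebraic independence property of the kernel. For $d=2$ the count leaves finitely many directions $c$, which need a separate argument.

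Second, for a fixed $\lambda$ there can be a continuum of stationary points for every sample. We show that, for almost every sample, a continuum of cluster points would force the loss to be real analytic at the relevant places. So the {\L}ojasiewicz inequality is derived where it is needed.

Section \ref{sec:2} fixes notation and lists the standard tools. Section \ref{sec:3} describes the splitting method and its stationary points. Section \ref{sec:4} states and proves the main theorem. Section \ref{sec:5} shows by examples that its exceptional sets are necessary.

\section{Notations and Preliminaries}
\label{sec:2}

The training data consist of distinct inputs $\bx=(x_1,\dots,x_N)\in(\R^d)^N$ and labels $y_i\in Y=\{+1,-1\}$. Let $K$ be a strictly positive definite kernel on $\R^d$ with RKHS $\HH$, and let $A=A(\bx)=(K(x_i,x_j))_{i,j}$. For a loss $L:Y\times\R\to[0,\infty)$ that is lower semi-continuous in its second variable, and for $\lambda>0$, we consider
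\begin{equation}\label{eq:svm}
\inf_{f\in\HH}\ \mathcal J(f):=\frac1N\sum_{i=1}^N L(y_i,f(x_i))+\lambda\|f\|_\HH^2 .
\end{equation}
A function $f$ is a stationary point of Optimization \eqref{eq:svm} if $0\in\partial\mathcal J(f)$, where $\partial$ is the limiting subdifferential. The support of a vector is the set of indices of its nonzero entries. The support vectors of $\sum_ic_iK(x_i,\cdot)$ are the $x_i$ with $c_i\neq0$. We write $\|z\|_M^2=z^TMz$. The words ``null'' and ``almost every'' refer to Lebesgue measure.

We use the following standard facts.
\begin{itemize}
\item[(F1)] A locally Lipschitz map from an open subset of $\R^n$ to $\R^n$ is differentiable almost everywhere and maps null sets to null sets. It maps the set where its derivative is singular to a null set, and almost all of its fibers are countable. Its derivative vanishes almost everywhere on each fiber. See \cite[Sections 3.1 and 3.2]{Fed}.
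\item[(F2)] A real analytic function on a connected open set is identically zero or has a null zero set. If it is nonconstant, preimages of null sets are null. The last property also holds for $C^1$ submersions.
\item[(F3)] If all nonempty fibers of a semi-algebraic map have dimension at least (at most) $j$, then the dimension of its domain is at least (at most) $j$ plus that of its image. A semi-algebraic set of less than full dimension lies in the zero set of a nonzero polynomial \cite{BCR}. For a finite-valued semi-algebraic map, there are finitely many open semi-algebraic sets with dense union, on each of which it is given by finitely many analytic maps \cite[Theorem 3.5]{DIL}.
\item[(F4)] If $J$ is real analytic near $z^*$, there are $C>0$ and $\theta\in[\frac12,1)$ with $|J(z)-J(z^*)|^\theta\leq C\|\nabla J(z)\|$ near $z^*$. This is the {\L}ojasiewicz inequality; see \cite{AMA}.
\end{itemize}
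Every exceptional set to which we apply Fubini's theorem is a projection of a Borel set, and is therefore Lebesgue measurable.

\section{Stationary Points and Splitting Method}
\label{sec:3}

In this section, we write the stationarity condition as the intersection of a linear subspace with a product of plane curves. Put $F(\alpha)=\frac1N\sum_iL(y_i,\alpha_i)$ and
\[
\mathcal L_\rho(\alpha,c,\gamma)=F(\alpha)+\lambda c^TAc+\gamma^T(\alpha-Ac)+\frac\rho2\|\alpha-Ac\|^2 .
\]
From any initial value, the splitting method of \cite{MY} computes
\begin{align}
\alpha^{k+1}&\in\operatorname*{argmin}_\alpha\mathcal L_\rho(\alpha,c^k,\gamma^k),\tag{S-1}\label{S1}\\
c^{k+1}&=\operatorname*{argmin}_c\mathcal L_\rho(\alpha^{k+1},c,\gamma^k),\tag{S-2}\label{S2}\\
\gamma^{k+1}&=\gamma^k+\rho(\alpha^{k+1}-Ac^{k+1}),\tag{S-3}\\
s^{k+1}&=\sum_{i=1}^Nc_i^{k+1}K(x_i,\cdot).\tag{S-4}
\end{align}
Any minimizer may be chosen in \eqref{S1}. Let
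\[
Q=2\lambda A^{-1},\quad M=\rho I-Q,\quad z^k=Ac^k,\quad r^k=z^k-\alpha^{k+1},\quad \mu=\frac1{2\lambda N}.
\]
Step \eqref{S2} gives $(2\lambda I+\rho A)c^{k+1}=\rho\alpha^{k+1}+\gamma^k$. Hence, for $k\geq1$, we have $\gamma^k=Qz^k$ and
\begin{equation}\label{eq:iter}
\alpha^{k+1}\in\operatorname*{argmin}_\alpha\ F(\alpha)+\frac\rho2\Big\|\alpha-\frac1\rho Mz^k\Big\|^2,\qquad
(Q+\rho I)z^{k+1}=\rho\alpha^{k+1}+Qz^k .
\end{equation}

For a positive integer $R$, let $\mathcal P_i$ be the set of $(a,t)\in\R^2$ such that
\begin{equation}\label{eq:prox}
L(y_i,t')\geq L(y_i,t)-a(t'-t)-\frac R2(t'-t)^2\qquad\text{for all }t'\in\R .
\end{equation}
It depends only on $L$, $y_i$ and $R$, and it is closed by lower semi-continuity. Put $a^{k+1}=N(\rho\alpha^{k+1}-Mz^k)=N(Q\alpha^{k+1}-Mr^k)$. If $R\geq N\rho$, expanding the square in each coordinate of \eqref{eq:iter} gives
\begin{equation}\label{eq:res}
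(a_i^{k+1},\alpha_i^{k+1})\in\mathcal P_i,\qquad \alpha^{k+1}-\mu Aa^{k+1}=Q^{-1}Mr^k .
\end{equation}

By a \emph{curve} we mean the image $\Gamma$ of a bi-Lipschitz embedding $u\mapsto(p(u),q(u))$ of $\R$ into $\R^2$. A point $\xi\in\Gamma$ is \emph{regular} if this embedding is differentiable at the corresponding $u$. The derivative then spans a line $T$ through the origin, the \emph{tangent}, and
\begin{equation}\label{eq:tan}
\operatorname{dist}(\xi'-\xi,T)=o(\|\xi'-\xi\|)\qquad(\xi'\in\Gamma,\ \xi'\to\xi).
\end{equation}

Each $\mathcal P_i$ lies in a curve $\Gamma_i$, by Minty's parametrization \cite{Min}. Indeed, adding \eqref{eq:prox} for two points of $\mathcal P_i$ shows that the increments of $t$ and of $Rt-a$ have a nonnegative product. So on $\mathcal P_i$ the coordinate $t$ is a $1$-Lipschitz function $q$ of $u=(R+1)t-a$. Extend $q$ to a Lipschitz function on $\R$ and put $p(u)=(R+1)q(u)-u$.

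Given curves $\Gamma_1,\dots,\Gamma_n$ and an $n\times n$ matrix $B$, we call $a\in\R^n$ a \emph{solution for $B$} if
\[
(a_i,(Ba)_i)\in\Gamma_i,\qquad i=1,\dots,n .
\]
The solution is \emph{nondegenerate} if these $n$ points are regular and their tangents $T_i$ are such that
\begin{equation}\label{eq:lin}
(v_i,(Bv)_i)\in T_i,\qquad i=1,\dots,n,
\end{equation}
holds only for $v=0$.

\begin{proposition}\label{prop:eb}
Let $a$ be a nondegenerate solution for $B$. There is $C>0$ such that
\[
\|(a',z')-(a,Ba)\|\leq C\|z'-Ba'\|
\]
for all $(a',z')$ near $(a,Ba)$ with $(a_i',z_i')\in\Gamma_i$ for every $i$. In particular, $a$ is an isolated solution.
\end{proposition}

\begin{proof}
Otherwise, along some sequence, the normalized differences converge to a unit vector of the form $(v,Bv)$. By \eqref{eq:tan}, $v$ satisfies \eqref{eq:lin}, a contradiction.
\end{proof}

The next statement is the usual parametric transversality argument, with (F1) in place of Sard's theorem. Compare the discussion of Minty's and Mignot's theorems in \cite{DIL}.

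\begin{proposition}\label{prop:sard}
Let $B(\omega)$ be an $n\times n$ matrix of class $C^1$ in a parameter $\omega$ from an open subset of a Euclidean space. For almost every $\omega$, every solution $a$ for $B(\omega)$ at which $D_\omega(B(\omega)a)$ is surjective is nondegenerate.
\end{proposition}

\begin{proof}
Near a pair $(\omega,a)$ where this derivative is surjective, split the coordinates as $\omega=(\omega',\omega'')$, with $\omega'\in\R^n$, so that $(\omega,a)\mapsto(a,B(\omega)a,\omega'')$ is a diffeomorphism. On such a neighborhood,
\begin{equation}\label{eq:H}
\omega'=H(a,B(\omega)a,\omega'')
\end{equation}
for a $C^1$ map $H$. Countably many neighborhoods suffice, so we consider one.

Fix $\omega''$. The map $\Psi(u)=H((p_i(u_i))_i,(q_i(u_i))_i,\omega'')$ is locally Lipschitz on an open subset of $\R^n$. A solution with curve parameters $u$ satisfies $\omega'=\Psi(u)$. The parameters $u$ for which some point is not regular form a null set. If all points are regular and $v\neq0$ satisfies \eqref{eq:lin}, then $(v_i,(Bv)_i)=\dot u_i\,(p_i'(u_i),q_i'(u_i))$ for some $\dot u\neq0$. Differentiating \eqref{eq:H} with respect to $a$ in the direction $v$ gives $D\Psi(u)\dot u=0$. By (F1), degenerate solutions occur only for a null set of $\omega'$. Fubini's theorem finishes the proof.
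\end{proof}

\section{Convergence Analysis}
\label{sec:4}

We place no further condition on the loss. The condition on the kernel is the following.

\begin{assum}[Kernel]\label{as:K}
The kernel is strictly positive definite and has the form $K(x,x')=\phi(\|x-x'\|)$, where:

(i) $\phi$ is continuous on $[0,\infty)$, $\phi(0)=1$, and $\phi(t)\to0$ as $t\to\infty$;

(ii) $\phi$ is real analytic with $\phi'<0$ on $(0,\infty)$, and $t^{-\tau}\log|\phi'(t)|\to-\sigma$ as $t\to\infty$, for some $\tau,\sigma>0$;

(iii) either $d\geq3$, or $d=2$ and $\phi'/\phi$ is a rational function.
\end{assum}

Gaussian kernels and Mat\'ern kernels of half-integer order, including $e^{-\sigma\|x-x'\|}$, satisfy this for all $d\geq2$. For $d\geq3$, so do all Mat\'ern kernels and the kernels $e^{-\sigma\|x-x'\|^\tau}$ with $0<\tau\leq2$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:K} holds, and let $L:Y\times\R\to[0,\infty)$ be any lower semi-continuous loss. There is a null set $\Lambda\subset(0,\infty)$, depending only on $L$ and $K$, with the following property. For every $N$ and $\lambda>0$, and for almost every $\bx\in(\R^d)^N$, the statements below hold for all labels, all $\rho>2\lambda\|A^{-1}\|$, all initial values and all choices in \eqref{S1}.

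{\rm(i)} If $d\geq3$ or $\lambda\notin\Lambda$, then $\{s^k\}$ converges in $\HH$ to a stationary point $s^*$ of Optimization \eqref{eq:svm}.

{\rm(ii)} If $\lambda\notin\Lambda$ and $s^*\neq0$, or if $d\geq3$ and $s^*$ has at least three support vectors, then there are $C>0$ and $\xi\in(0,1)$ such that
\[
\|s^k-s^*\|_\HH\leq C\xi^k\qquad\text{for all }k\geq1 .
\]
Moreover, $s^*\neq0$ whenever $0\notin\partial L(y_i,\cdot)(0)$ for at least one $i$.
\end{theorem}

Thus the conclusions hold with probability one when the inputs have a joint density. The constants $C$ and $\xi$ may depend on the problem and on the run. The last condition in the theorem is implied by Assumption 4.1(ii) of \cite{MY}. So, in the present setting and for $\lambda\notin\Lambda$, the sublinear convergence allowed in \cite{MY} almost surely does not occur.

We prepare the proof with five lemmas. The first holds for all data. Its descent estimate, with the range $\rho>2\lambda\|A^{-1}\|$, is the Douglas--Rachford envelope argument of \cite{TP} for a quadratic term. Its last part is the classical trapping argument \cite{AMA}. Define
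\[
J(\alpha)=F(\alpha)+\tfrac12\alpha^TQ\alpha,\qquad E(z)=\min_\alpha\ J(\alpha)+\tfrac12\|\alpha-z\|_M^2 .
\]

\begin{lemma}\label{lem:desc}
Let $\rho>2\lambda\|A^{-1}\|$ and $R\geq N\rho$.

{\rm(i)} For $k\geq1$, $E(z^{k+1})\leq E(z^k)-\frac38\|r^k\|_M^2$. The sequence $\{a^k\}$ is bounded, and its cluster set $\Omega$ is compact and connected.

{\rm(ii)} Let $a^*\in\Omega$ and $z^*=\mu Aa^*$. Then $(a_i^*,z_i^*)\in\mathcal P_i$ for all $i$, $E(z^k)\to J(z^*)$, and $s^*=\mu\sum_ia_i^*K(x_i,\cdot)$ is stationary. If $\Omega=\{a^*\}$, then $s^k\to s^*$.

{\rm(iii)} If $J$ is real analytic near such a point $z^*$, then $\Omega=\{a^*\}$.
\end{lemma}

\begin{proof}
(i) The matrix $M$ is positive definite, and $\mathcal L_\rho(\alpha,c^k,\gamma^k)=J(\alpha)+\frac12\|\alpha-z^k\|_M^2$. Therefore
\begin{equation}\label{eq:E}
E(z^k)=J(\alpha^{k+1})+\tfrac12\|r^k\|_M^2 .
\end{equation}
By \eqref{eq:iter}, $z^{k+1}-\alpha^{k+1}=(Q+\rho I)^{-1}Qr^k$. This matrix commutes with $M$ and has eigenvalues in $(0,\frac12)$. Hence $E(z^{k+1})\leq J(\alpha^{k+1})+\frac18\|r^k\|_M^2$, which is the descent inequality, and $\|z^{k+1}-z^k\|\leq\|r^k\|$. Since $J$ is nonnegative and coercive, $r^k\to0$ and $\{\alpha^k\}$ is bounded. By \eqref{eq:res}, $\mu Aa^{k+1}-z^k\to0$. So $\{a^k\}$ is bounded and its increments tend to zero, which makes $\Omega$ compact and connected.

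(ii) The inclusions follow from \eqref{eq:res} and the closedness of $\mathcal P_i$. We also have
\begin{equation}\label{eq:sand}
J(\alpha^{k+1})\leq E(z^k)\leq J(z^*)+\tfrac12\|z^k-z^*\|_M^2 .
\end{equation}
Along a subsequence with $z^k\to z^*$, lower semi-continuity gives $E(z^k)\to J(z^*)$, and monotonicity extends this to the whole sequence. Averaging \eqref{eq:prox} over $i$ and using the reproducing property gives
\[
\mathcal J(f)\geq\mathcal J(s^*)-\frac R{2N}\sum_i(f(x_i)-s^*(x_i))^2\qquad(f\in\HH).
\]
The last sum is $O(\|f-s^*\|_\HH^2)$, so $s^*$ is stationary. The final claim follows from $\|s^k-s^*\|_\HH=\|z^k-z^*\|_{A^{-1}}$.

(iii) Put $\varepsilon_k=E(z^k)-J(z^*)\downarrow0$. If $k$ is large and $z^k$ is in a small ball around $z^*$, then $\nabla J(\alpha^{k+1})=Mr^k$. So (F4) and \eqref{eq:E} give $\varepsilon_k^\theta\leq C_1\|r^k\|$. By (i) and the concavity of $t^{1-\theta}$,
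\[
\|z^{k+1}-z^k\|\leq\|r^k\|\leq C_2(\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}).
\]
This also holds if $\varepsilon_k=0$, since then $r^k=0$. Given a small radius, choose a large $k$ for which $\|z^k-z^*\|+C_2\varepsilon_k^{1-\theta}$ is below that radius. By induction and summation, all later iterates stay within that radius of $z^*$. Thus $z^k\to z^*$.
\end{proof}

We next study how $A$ varies with the inputs. For $n$ distinct points put
\[
\kappa_{ij}(\bx)=-\frac{\phi'(\|x_i-x_j\|)}{\|x_i-x_j\|}>0,\qquad \kappa(\bx)=(\kappa_{ij}(\bx))_{i<j}\in\R^\nu,\qquad\nu=\binom n2 .
\]
The distances between many points satisfy algebraic relations, but the numbers $\kappa_{ij}$ do not.

\begin{lemma}\label{lem:ind}
If $U$ is a nonzero polynomial, then $U(\bx,\kappa(\bx))\neq0$ for almost every $\bx$.
\end{lemma}

\begin{proof}
The set of configurations of distinct points is connected because $d\geq2$. By (F2), it suffices to find one configuration where the value is nonzero. The functions $\|x_i-x_j\|^\tau$, $i<j$, are linearly independent: the operator $\nabla_{x_i}\cdot\nabla_{x_j}$ maps the $(i,j)$th to $-\tau(\tau+d-2)\|x_i-x_j\|^{\tau-2}$ and annihilates the others.

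Write $U=\sum_lU_l(\bx)\kappa^l$, with distinct multi-indices $l$ and nonzero polynomials $U_l$. By (F2), we can choose $\bx$ such that all $U_l(\bx)\neq0$ and the numbers $b_l=\sum_{i<j}l_{ij}\|x_i-x_j\|^\tau$ are distinct. Then
\[
t^{-\tau}\log|U_l(t\bx)\kappa(t\bx)^l|\to-\sigma b_l\qquad(t\to\infty).
\]
For large $t$, the term with the smallest $b_l$ dominates the sum of the others.
\end{proof}

Let $a\in\R^n$ have full support, let $v\neq0$, and put $w_i=v_i/a_i$. The derivative of $v^TA(\bx)a$ with respect to $\bx$ vanishes exactly when
\begin{equation}\label{eq:stress}
\sum_{j\neq i}(w_i+w_j)a_ia_j\kappa_{ij}\,(x_i-x_j)=0,\qquad i=1,\dots,n .
\end{equation}
This says that the coefficients form an equilibrium stress, that is, a dependence among the rows of the rigidity matrix \cite{AR}. We also put
\[
\zeta_i=a_i(Aa)_i,\qquad h_i=a_i(Av)_i-v_i(Aa)_i=\sum_{j\neq i}A_{ij}a_ia_j(w_j-w_i).
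\]
The equation $v^TAa=0$ then reads
\begin{equation}\label{eq:scale}
\sum_iw_i\zeta_i=0 .
\end{equation}

\begin{lemma}\label{lem:stress}
Let $n\geq3$, and consider pairs $(a,w)$ with $a$ of full support and $w\neq0$. There is an open set $O\subset(\R^d)^n$ with null complement such that, for $\bx\in O$:

{\rm(i)} If $d\geq3$, no pair satisfies \eqref{eq:stress}.

{\rm(ii)} If $d=2$, every pair satisfying \eqref{eq:stress} and \eqref{eq:scale} has $\zeta_i\neq0$ for all $i$, and $(w_i\zeta_i)_i$ is not a multiple of $h$. Locally on $O$, the vectors $a/a_1$ from these pairs are the values of finitely many analytic maps of $\bx$.
\end{lemma}

\begin{proof}
Fix $\bx$ in general position, meaning that any $d+1$ or fewer of the points are affinely independent. In Steps 1 and 2 we treat $\kappa\in(0,\infty)^\nu$ as a free variable. For $d=2$ we then set $A_{ii}=1$ and $A_{ij}=\beta_{ij}\kappa_{ij}$, where $\beta_{ij}$ is the value of $-t\phi(t)/\phi'(t)$ at $t=\|x_i-x_j\|$. By Assumption \ref{as:K}(iii), $\beta_{ij}$ is semi-algebraic in $\bx$.

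\emph{Step 1: a rank estimate.} Suppose that $(\kappa,a,w)$ satisfies \eqref{eq:stress}. Let $G$ be the graph with edges $\{ij:w_i+w_j\neq0\}$, and let $m$ be the number of connected components of its complement. Let $\operatorname{rk}G$ be the rank of the linear map
\[
(b_{ij})_{ij\in G}\mapsto\Big(\sum_{j:\,ij\in G}b_{ij}(x_i-x_j)\Big)_{i=1}^n ,
\]
where $b_{ij}=b_{ji}$. We claim that one of the following holds:
\begin{equation}\label{eq:rank}
\begin{aligned}
&\text{(a)}\quad \operatorname{rk}G\geq n+m-1;\\
&\text{(b)}\quad d=2,\quad n\geq4,\quad m\in\{n-1,n\},\quad\operatorname{rk}G\geq2n-3 .
\end{aligned}
\end{equation}

At most one vertex of $G$ is isolated, since two isolated vertices and $n\geq3$ would force $w=0$. If $m\geq2$, no vertex is isolated. By \eqref{eq:stress} and general position, every nonisolated vertex has degree at least $d+1$. In particular, $n\geq d+2$.

Put $d_0=\min\{d,3\}$. Order the vertices, and let $n_i$ be the number of neighbors that precede $i$. Then
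\begin{equation}\label{eq:order}
\operatorname{rk}G\geq\sum_i\min\{d_0,n_i\}.
\end{equation}
To see this, select $\min\{d_0,n_i\}$ edges from each $i$ to earlier vertices. In a dependence among the selected columns, consider the last vertex on an edge with nonzero coefficient. Its equation is a dependence among at most $d$ vectors $x_i-x_j$, contrary to general position.

Suppose that $m>d_0$. Put first one vertex from each component of the complement. These vertices form a clique of $G$, and every other vertex is adjacent to at least $m-1$ of them. So $\operatorname{rk}G\geq d_0n-d_0(d_0+1)/2$. For $d_0=3$ we have $n\geq5$, hence $3n-6\geq2n-1\geq n+m-1$. For $d_0=2$ the bound is $2n-3$, which gives (a) if $m\leq n-2$ and (b) otherwise.

Suppose that $m\leq d_0$. Average \eqref{eq:order} over all orderings; random orderings are used in rigidity theory in \cite{Vil}. The number $n_i$ is uniform on $\{0,\dots,\deg i\}$. So a nonisolated vertex contributes on average at least $5/4$ if $d_0=2$, and at least $9/5$ if $d_0=3$. If $m=1$, then $\operatorname{rk}G\geq\frac54(n-1)>n-1$, which is (a). If $m\geq2$, then $\operatorname{rk}G\geq\frac54n\geq n+1$ for $d_0=2$, and $\operatorname{rk}G\geq\frac95n\geq n+2$ for $d_0=3$. Again (a) holds, and the claim is proved.

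\emph{Step 2: a dimension count.} Fix $G$ and replace $\kappa_{ij}$ by the coordinate $\eta_{ij}=a_ia_j\kappa_{ij}$. On each component of the complement, $w$ is determined by one of its entries. For fixed $w$, equation \eqref{eq:stress} imposes $\operatorname{rk}G$ independent linear conditions on $\eta$. Hence the triples $(\kappa,a,w)$ with graph $G$ that satisfy \eqref{eq:stress} form a set of dimension at most
\begin{equation}\label{eq:dim}
m+(\nu-\operatorname{rk}G)+n .
\end{equation}
All conditions in the lemma are invariant under separate rescalings of $a$ and $w$ at fixed $\kappa$. By (F3), an invariant set of triples of dimension at most $\nu+1$ projects to a set of $\kappa$ of dimension less than $\nu$. We call such a set negligible.

In case (a), the number \eqref{eq:dim} is at most $\nu+1$, so the triples are negligible. This covers $d\geq3$.

In case (b), fix $(w,\eta)$. Then $h$ is fixed, and the map $a\mapsto\zeta$ is finite-to-one because $\zeta_i=a_i^2+\sum_{j\neq i}\beta_{ij}\eta_{ij}$. Restricting $\zeta$ to a subspace of codimension $j$ therefore lowers the bound \eqref{eq:dim} by $j$. If $m=n-1$, the bound is at most $\nu+2$, and \eqref{eq:scale} makes the triples negligible.

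If $m=n$, the bound is at most $\nu+3$, and $G$ is complete, so at most one $w_i$ vanishes. Equation \eqref{eq:scale} together with $\zeta_i=0$ has codimension two. The condition that $(w_i\zeta_i)_i$ be a multiple of $h$ confines $\zeta$ to a subspace of dimension at most $2\leq n-2$. So both kinds of triples excluded in (ii) are negligible. Finally, the triples satisfying \eqref{eq:stress}, \eqref{eq:scale}, $a_1=1$ and $\|w\|=1$ have dimension at most $\nu$. By (F3), only finitely many of them lie over each $\kappa$ outside a set of dimension less than $\nu$.

\emph{Step 3: the actual kernel.} Let $V$ be the set of $(\bx,\kappa)$, with $\bx$ in general position, for which an excluded pair exists or, when $d=2$, infinitely many vectors $a/a_1$ occur. This set is semi-algebraic, and by Step 2 it has less than full dimension. For $d=2$, the vectors $a/a_1$ define a finite-valued semi-algebraic map outside $V$. By (F3), it is locally given by analytic maps outside a further set of less than full dimension. Choose a nonzero polynomial $U$ vanishing on these sets. Let $O$ consist of the configurations in general position with $U(\bx,\kappa(\bx))\neq0$, and apply Lemma \ref{lem:ind}.
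\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $\Gamma_1,\dots,\Gamma_N$ be any curves.

{\rm(i)} For almost every $(\bx,\mu)$ with $\mu>0$, every nonzero solution for $\mu A(\bx)$ is nondegenerate.

{\rm(ii)} If $d\geq3$ and $\mu>0$ is fixed, then for almost every $\bx$, every solution for $\mu A(\bx)$ with at least three nonzero entries is nondegenerate.
\end{lemma}

\begin{proof}
Steps 1--4 treat solutions of full support for any $n$ of the points and curves. Step 5 adds the zero entries.

\emph{Step 1: $n=1$.} Apply Proposition \ref{prop:sard} to $B(\omega)=\omega\in\R$. It gives a null set $Z\subset\R$ with the following property. A line through the origin with slope outside $Z$ meets each $\Gamma_i\setminus\{0\}$ only at regular points whose tangents differ from that line. These points are isolated, hence countable. This settles $n=1$.

\emph{Step 2: $n=2$.} The map $(\bx,\mu)\mapsto(\mu,\mu A_{12})$ is a submersion, and $\mu Aa=\mu(a_1,a_2)^T+\mu A_{12}(a_2,a_1)^T$. So Proposition \ref{prop:sard} applies unless $a_2=\epsilon a_1$ with $\epsilon=\pm1$.

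Fix $\epsilon$, and use as parameters the eigenvalues $b_1=\mu(1+\epsilon A_{12})$ and $b_2=\mu(1-\epsilon A_{12})$ of $B=\mu A$. The remaining solutions satisfy $Ba=b_1a$, so they do not depend on $b_2$. For $b_1\notin Z$ they are countable, and their points are regular. For each of them, the determinant of the linear system \eqref{eq:lin} is a polynomial in $b_2$. It is nonzero at $b_2=b_1$, where $B=b_1I$, by the choice of $Z$. Thus only countably many $b_2$ give a degenerate solution. Fubini's theorem and (F2) settle $n=2$.

\emph{Step 3: $n\geq3$ and $d\geq3$.} By Lemma \ref{lem:stress}(i), $D_\bx(A(\bx)a)$ is surjective for every $\bx\in O$ and every $a$ of full support. Proposition \ref{prop:sard} applies, whether $\mu$ is fixed or is a parameter.

\emph{Step 4: $n\geq3$ and $d=2$.} If $D_{(\bx,\mu)}(\mu Aa)$ is not surjective, then \eqref{eq:stress} and \eqref{eq:scale} hold for some $w\neq0$. By Proposition \ref{prop:sard}, Lemma \ref{lem:stress}(ii) and a countable covering, it remains to treat the nonzero multiples of one analytic map $\hat a(\bx)$. Here $\hat a_1=1$, and both $\hat a$ and $\hat z=A\hat a$ have full support. Discard the null set of $(\bx,\mu)$ for which some slope $\mu\hat z_i/\hat a_i$ lies in $Z$. Then all points of these solutions are regular.

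Let $(p,q)$ parametrize $\Gamma_1$. Such a solution is determined by $\bx$ and the parameter $u$ of its first point, through
\begin{equation}\label{eq:ray}
a=p(u)\hat a(\bx),\qquad\mu=\frac{q(u)}{p(u)\hat z_1(\bx)},\qquad z=\mu A(\bx)a .
\end{equation}
Regard \eqref{eq:ray} as defining locally Lipschitz functions on the open set where $p(u)\neq0$. Let $W$ be the Borel set of $(\bx,u)$ that give a degenerate solution with $\mu>0$ and with all slopes outside $Z$. By (F1), applied to $(\bx,u)\mapsto(\bx,\mu)$, it suffices to prove that $W$ is null.

Otherwise, take a point of $W$ that is a Lebesgue density point. The functions \eqref{eq:ray} are differentiable there. Also $\mu_u:=\partial\mu/\partial u\neq0$, because $(p',q')$ is not parallel to $(p,q)$. Every direction is a limit of secant directions of $W$ at this point, and $(a_i,z_i)$ maps $W$ into $\Gamma_i$. By \eqref{eq:tan}, the differential $(da_i,dz_i)$ takes values in $T_i$. Let $v\neq0$ satisfy \eqref{eq:lin}. Two vectors in $T_i$ have zero determinant, so
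\begin{equation}\label{eq:wedge}
v_i\,dz_i=\mu(Av)_i\,da_i,\qquad i=1,\dots,n .
\end{equation}
Sum over $i$, and use $z=\mu Aa$ and the symmetry of $A$. This gives
\[
(v^TAa)\,d\mu+\mu\,v^T(dA)a=0 .
\]
In the $u$ direction we obtain $v^TAa=0$, and then $v^T(dA)a=0$ in all directions. So \eqref{eq:stress} and \eqref{eq:scale} hold for $w_i=v_i/a_i$. Next, $\partial_ua=(p'/p)a$ and $\partial_uz=(\mu_u+\mu p'/p)Aa$. Hence \eqref{eq:wedge} in the $u$ direction becomes
\[
\mu_u\,w_i\zeta_i=\mu\frac{p'}p\,h_i,\qquad i=1,\dots,n .
\]
Since $\mu_u\neq0$, this contradicts Lemma \ref{lem:stress}(ii).

\emph{Step 5: zero entries.} Fix a nonempty support $S$, with $|S|\geq3$ in case (ii). For almost every choice of $(x_i)_{i\in S}$, and of $\mu$ in case (i), the full-support solutions $a_S$ of the subsystem indexed by $S$ are nondegenerate. They are therefore countable. For each of them, the function
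\[
f=\mu\sum_{i\in S}a_iK(x_i,\cdot)
\]
is continuous, is not identically zero, and tends to zero at infinity. So it is nonconstant and analytic on the connected set $\R^d\setminus\{x_i:i\in S\}$.

For $j\notin S$, let $Z_j$ be the set of $t$ such that $(0,t)$ lies on $\Gamma_j$ but is not a regular point with tangent $\{0\}\times\R$. By (F1), $p_j'=0$ almost everywhere on $\{p_j=0\}$, and $q_j$ maps null sets to null sets. So $Z_j$ is null. By (F2), for almost every $x_j$ we have $f(x_j)\notin Z_j$ for all of the countably many $f$.

For such inputs, let $a$ be a solution with support $S$. Its $j$th point, for $j\notin S$, is $(0,f(x_j))$, so all of its points are regular. System \eqref{eq:lin} forces $v_j=0$ for $j\notin S$. It then reduces to the system for $a_S$, and $v=0$. Fubini's theorem and a union over $S$ finish the proof.
\end{proof}

For fixed $\mu$, solutions with one or two nonzero entries need not be isolated. The next lemma shows that a continuum of solutions with two nonzero entries must nevertheless lie on a hyperbola.

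\begin{lemma}\label{lem:hyp}
Fix $\mu>0$ and the curves. For almost every $\bx$ and all $i\neq j$, the product $a_ia_j$ is constant on every connected set of solutions for $\mu A(\bx)$ with support $\{i,j\}$.
\end{lemma}

\begin{proof}
Put $\chi(a,t)=a(t-\mu a)$. For such a solution, with $z=\mu Aa$,
\[
\chi(a_i,z_i)=\chi(a_j,z_j)=\mu A_{ij}a_ia_j .
\]
By (F1), almost every level set of $\chi$ meets $\Gamma_i\cup\Gamma_j$ in a countable set. Choose a countable dense set $\mathcal D$ of such levels. If $\mu A_{ij}a_ia_j\in\mathcal D$, then $a_i$ and $a_j$, and hence $A_{ij}$, lie in countable sets that do not depend on $\bx$. Since $\phi$ is strictly decreasing, this can happen only for a null set of $\bx$. For all other $\bx$, the continuous function $\mu A_{ij}a_ia_j$ omits a dense set of values on these solutions. It is therefore constant on connected sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
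For each $N$, each label vector and each positive integer $R$, fix curves $\Gamma_i\supset\mathcal P_i$. There are countably many such systems. By Lemma \ref{lem:nondeg}(i) and Fubini's theorem, there is a null set $\Lambda$ such that, for $\lambda\notin\Lambda$, every $N$ and almost every $\bx$, all nonzero solutions for $\mu A$ are nondegenerate in all these systems. Given $N$ and $\lambda$, we also discard the null sets from Lemmas \ref{lem:nondeg}(ii) and \ref{lem:hyp}. None of these sets depends on $\rho$ or on the run.

Now consider any run, and choose $R\geq N\rho$. By Lemma \ref{lem:desc}, $\Omega$ is a compact connected set of solutions for $\mu A$.

(i) By Lemma \ref{lem:desc}(ii), it suffices to show that $\Omega$ is a single point. Suppose that it is not. Then it has no isolated point, so by Proposition \ref{prop:eb} it contains no nondegenerate solution. For $\lambda\notin\Lambda$ this gives $\Omega\subset\{0\}$, a contradiction.

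Let $d\geq3$. Every point of $\Omega$ then has at most two nonzero entries. Choose a point with the largest number of them. All nearby points of $\Omega$ have the same support. By the boundary bumping theorem \cite[Chapter V]{Nad}, every neighborhood of a point in a compact connected metric space with more than one point contains a connected subset with more than one point. Hence $\Omega$ has such a subset on which the support is constant, of size one or two. After relabeling, Lemma \ref{lem:hyp} shows that $\Omega$ contains an arc
\[
a(t)=(t,0,\dots,0)^T\qquad\text{or}\qquad a(t)=(t,b/t,0,\dots,0)^T ,
\]
where $b$ is a constant and $t$ ranges over an open interval not containing $0$.

Put $z(t)=\mu Aa(t)$. Since $A_{j1}>0$, each derivative $z_j'(t)$ has at most two zeros. Choose $t_0$ at which none of them vanishes. The pairs $(a_j(t),z_j(t))$ lie in $\mathcal P_j$. So there is an analytic function $g_j$ with $(g_j(\xi),\xi)\in\mathcal P_j$ for all $\xi$ near $z_j(t_0)$. Applying \eqref{eq:prox} at two such points gives
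\[
|L(y_j,\xi')-L(y_j,\xi)+g_j(\xi)(\xi'-\xi)|\leq|g_j(\xi')-g_j(\xi)|\,|\xi'-\xi|+\frac R2(\xi'-\xi)^2 .
\]
Thus $L(y_j,\cdot)$ has derivative $-g_j$ and is analytic near $z_j(t_0)$, for every $j$. So $J$ is analytic near $z(t_0)$. Lemma \ref{lem:desc}(iii) now gives $\Omega=\{a(t_0)\}$, a contradiction.

(ii) Under either hypothesis, the limit $a^*$ is nondegenerate. Proposition \ref{prop:eb} and \eqref{eq:res} give, for large $k$,
\[
\|z^k-z^*\|_M\leq\|r^k\|_M+\|\alpha^{k+1}-z^*\|_M\leq C_3\|r^k\|_M ,
\]
where we may take $C_3\geq1$. We conclude by the error bound argument of Luo and Tseng \cite{LT}. For $\varepsilon_k=E(z^k)-J(z^*)\geq0$, inequality \eqref{eq:sand} and Lemma \ref{lem:desc}(i) give
\[
\varepsilon_k\leq\tfrac12\|z^k-z^*\|_M^2\leq\tfrac43C_3^2(\varepsilon_k-\varepsilon_{k+1}).
\]
So $\varepsilon_k$ decays geometrically. By the second inequality, so does $\|z^k-z^*\|$, and hence $\|s^k-s^*\|_\HH$.

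Finally, $s^*=0$ implies $(0,0)\in\mathcal P_i$, and therefore $0\in\partial L(y_i,\cdot)(0)$, for every $i$.
\end{proof}

\section{Examples}
\label{sec:5}

In this section, we show that Theorem \ref{thm:main} fails without its exceptional sets. All losses have the form $L(y,t)=\ell(yt)$.

\subsection{Example on Exceptional Data}

Nonconvergent descent sequences are known for other objectives and methods \cite{AMA,BP,Tao}. As in \cite{BP,Tao}, we prescribe an orbit and then interpolate. Here the only function at our disposal is a loss of one variable.

\begin{proposition}\label{prop:ex}
Let $K(x,x')=e^{-\|x-x'\|^2}$ on $\R^{11}$, $N=12$, $\lambda=\frac1{12}$ and $\rho=1$. There are training data with $\rho>4\lambda\|A^{-1}\|$, a nonincreasing function $\ell\geq0$ with Lipschitz derivative and $\ell'(0)<0$, and an initial value, such that all subproblems have unique solutions and $\{s^k\}$ does not converge.
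\end{proposition}

In particular, subanalyticity cannot simply be deleted from \cite[Theorem 4.1]{MY}.

\begin{proof}
\emph{Step 1: the data.} Let $C$ be the symmetric $6\times6$ matrix whose nonzero entries on and above the diagonal are
\[
C_{13}=C_{14}=C_{23}=C_{24}=\tfrac12,\qquad C_{15}=C_{36}=-1,\qquad C_{25}=C_{46}=1 .
\]
For $0<\delta\leq\frac1{120}$, put $S=\frac32I+\delta C$ and $H=\frac16(I-S^{-1})^{-1}-\frac12I=O(\delta)$. With $\mathbf 1$ the vector of ones, let
\[
A=\tfrac12I_{12}+\tfrac12\mathbf 1\mathbf 1^T-\begin{pmatrix}0&H\\H&0\end{pmatrix}.
\]
Then $A_{ii}=1$. As $\delta\to0$, we have $4\lambda\|A^{-1}\|\to\frac23$, and the numbers $-\log A_{ij}$ tend to the squared edge lengths of a regular simplex. Fix $\delta$ so small that $4\lambda\|A^{-1}\|<1$ and these numbers are the squared edge lengths of a simplex in $\R^{11}$. Its vertices are the inputs. Label the first six by $+1$ and the last six by $-1$.

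\emph{Step 2: reduction to a scalar map.} Suppose that $P:\R\to\R$ is an increasing bi-Lipschitz bijection with $P(t)\geq t$, with $P(t)=t+1$ for $t\leq0$, and with $P(t)=t$ for $t\geq100$. Then
\[
\ell(t)=12\int_t^\infty(\xi-P^{-1}(\xi))\,d\xi
\]
has the required properties. The unique minimizer of $\frac1{12}\ell(\alpha)+\frac12(\alpha-t)^2$ is $P(t)$.

On vectors of the form $(z,-z)$, the matrix $Q$ acts as $I-S^{-1}$ on each half. For a sequence $f$, write $\Delta f^k=f^{k+1}-f^k$ and $\tilde f=f+2\Delta f$. By \eqref{eq:iter}, the vectors $z^k=(S\bar u^k,-S\bar u^k)$, with $\gamma^k=Qz^k$, form a run exactly when
\begin{equation}\label{eq:run}
P(\bar u_i^k)=\big(S\bar u^k+(2S-I)\Delta\bar u^k\big)_i,\qquad i=1,\dots,6 .
\end{equation}
We first solve this with a separate map in each coordinate, that is,
\begin{equation}\label{eq:run2}
P_i(u_i)=\tfrac32u_i+2\Delta u_i+\delta(C\tilde u)_i,\qquad i=1,\dots,6 .
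\end{equation}

\emph{Step 3: the orbit.} For small $\epsilon>0$ and $k\geq k_0$, with $k_0$ large, define
\[
m_\pm^k=\exp\Big(\frac1{2k}\pm\epsilon\sin\log k\Big),\qquad g_\pm=\tilde m_\mp+\frac2\delta\Delta m_\pm,\qquad e_\pm=\Big(m_\pm^2-\frac{m_\pm}{g_\pm}\Big)^{1/2}.
\]
Define $f_\pm$ by $f_\pm^{k_0}=0$ and
\[
\tilde f_\pm=\frac{e_\pm g_\pm}{m_\pm}+\frac2\delta\Delta e_\pm .
\]

The sequences $m_\pm$ and $g_\pm$ are analytic functions of $(t,\vartheta,\epsilon)=(1/k,\log k,\epsilon)$ near $t=\epsilon=0$, periodic in $\vartheta$. The product $m_\pm g_\pm$ equals $1$ at $t=0$, and equals $1+t+O(t^2)$ at $\epsilon=0$. So $e_\pm$ is well defined. Moreover, $e_\pm$ and $e_\pm g_\pm/m_\pm$ have the form $k^{-1/2}W(1/k,\log k,\epsilon)$, where $W$ is analytic, periodic in $\vartheta$, and $W(0,\cdot,0)=1$. As a function of $k$, such an expression has first derivative $k^{-3/2}(-\frac12+O(\epsilon)+O(1/k))$ and second derivative $O(k^{-5/2})$. For small fixed $\epsilon$, these sequences therefore satisfy
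\begin{equation}\label{eq:class}
f^k\to0,\qquad \operatorname{dist}\big(k^{3/2}\Delta f^k,[-\tfrac34,-\tfrac14]\big)\to0,\qquad k^{3/2}\Delta^2f^k\to0 .
\end{equation}
Adding a multiple of $\Delta e_\pm$ preserves \eqref{eq:class}, so $\tilde e_\pm$ and $\tilde f_\pm$ satisfy it. The averaging recursion $f^{k+1}=\frac12(f^k+\tilde f^k)$ also holds for first and second differences, and $(k+1)^{3/2}/k^{3/2}\to1$. Hence $f_\pm$ satisfy \eqref{eq:class} too.

Put
\[
u=(m_++e_+,\ m_+-e_+,\ m_-+e_-,\ m_--e_-,\ f_+,\ f_-)^T .
\]
The definitions give
\begin{align*}
\frac1{m_\pm+e_\pm}&=g_\pm-\frac{e_\pm g_\pm}{m_\pm}=\frac2\delta\Delta(m_\pm+e_\pm)+\tilde m_\mp-\tilde f_\pm,\\
\frac1{m_\pm-e_\pm}&=g_\pm+\frac{e_\pm g_\pm}{m_\pm}=\frac2\delta\Delta(m_\pm-e_\pm)+\tilde m_\mp+\tilde f_\pm .
\end{align*}
So \eqref{eq:run2} holds for $i\leq4$ with $P_i(t)=\frac32t+\delta/t$. This map is increasing and bi-Lipschitz on $D_i=[\frac12,2]$, and $u_i^k\in D_i$ for large $k$.

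For $i=5,6$, the right side of \eqref{eq:run2} is $\frac32f_\pm+2\Delta f_\pm-2\delta\tilde e_\pm$. By \eqref{eq:class}, from some index $k_1$ on, this sequence and $f_\pm$ both decrease strictly to $0$, with decrements comparable to $k^{-3/2}$. Linear interpolation, with $P_i(0)=0$, gives an increasing bi-Lipschitz map $P_i$ on $D_i=[0,f_\pm^{k_1}]$ that satisfies \eqref{eq:run2}. Take $k_1$ so large that, for all $i$ and $k\geq k_1$, we have $u_i^k\in D_i\subset[0,2]$ and $P_i(D_i)\subset[0,4]$.

\emph{Step 4: one loss.} Let $b=(10,20,\dots,60)^T$ and define
\[
P(10i+t)=(Sb)_i+P_i(t),\qquad t\in D_i .
\]
The $i$th piece has domain in $[10i,10i+2]$ and values in $[15i-1,15i+5]$. So the pieces are increasingly ordered and lie above the diagonal. Linear interpolation across the gaps extends them to a map $P$ as in Step 2. The sequence $\bar u^k=u^k+b$, $k\geq k_1$, satisfies \eqref{eq:run}. It does not converge, because $u_1^k+u_2^k=2m_+^k$ has the two cluster points $2e^{\epsilon}$ and $2e^{-\epsilon}$. Hence $\{s^k\}$ does not converge.
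\end{proof}

\subsection{Examples on Exceptional Regularization Parameters}

The set $\Lambda$ is needed for the linear rate. Take $N=1$, $\lambda=\frac12$, $\rho=2$ and $y_1=1$, with $\ell(t)=(t-1)^4-\frac12t^2+2\geq0$. For every input, \eqref{eq:iter} gives
\[
z^k-1=(\alpha^{k+1}-1)+4(\alpha^{k+1}-1)^3,\qquad z^{k+1}-1=(\alpha^{k+1}-1)+\tfrac43(\alpha^{k+1}-1)^3 .
\]
If $z^1\neq1$, then $z^k\to1$ and $(z^{k+1}-1)/(z^k-1)\to1$. The convergence is not linear.

For fixed $\lambda$, stationary points can also fail to be isolated for every sample. Take any $N$, let $\lambda=1/N$, and let $\ell(t)$ equal $\frac34$ for $t\leq\frac12$, $1-t^2$ on $[\frac12,1]$, and $0$ for $t\geq1$. Consider $f=ty_1K(x_1,\cdot)$ with $t$ slightly larger than $\frac12$. Then $|f(x_j)|<\frac12$ for $j\neq1$, so
\[
\nabla\mathcal J(f)=\Big(-\frac{2t}N+2\lambda t\Big)y_1K(x_1,\cdot)=0 .
\]
Thus there is a segment of stationary points for all data. Theorem \ref{thm:main}(i) still gives convergence for almost every sample when $d\geq3$.

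Our arguments do not cover $d=1$, the parameters $\lambda\in\Lambda$ when $d=2$, the $1$-norm kernel used in some experiments of \cite{MY}, or losses that depend explicitly on the input. We leave these cases open.

\end{document}
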